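# A short proof of the greedy guarantees for monotone submodular minus modular maximization under noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
Gong, Liu, Geng and Fang (2023) gave bicriteria guarantees for maximizing a monotone submodular function minus a modular cost when the submodular function is known only up to a factor $1\pm\varepsilon$. Their three theorems treat a cardinality constraint, a matroid constraint and the unconstrained online problem, and rest on seven lemmas. We derive all three, for the same algorithms, from one inequality bounding the cost that the algorithm pays in excess of a competitor. The inequality has a three-step proof, and what remains after it involves neither costs nor noise. The argument needs no distinction between accepting and rejecting rounds, no geometric series and no basis exchange theorem. It also covers a wider range of the cost-scaling parameter, which improves all three ratios.

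**Keywords** Submodular minus modular · Multiplicative noise · Bicriteria approximation · Distorted greedy · Cost-scaled greedy

## 1 Introduction

Submodularity expresses that an element is worth less when more has already been chosen. Let $G$ be a set of $n$ elements. For $f:2^G\to\mathbb R$, write $f_A(B)=f(A\cup B)-f(A)$ and $f_A(u)=f_A(\{u\})$. The function $f$ is *submodular* if $f_A(u)\ge f_B(u)$ whenever $A\subseteq B$ and $u\notin B$. It is *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$, and *normalized* if $f(\emptyset)=0$. Throughout, $f$ has all three properties, and $c(A)=\sum_{u\in A}c(u)$ is a cost with every $c(u)\ge0$.

Weighing benefit against cost leads to maximizing $f-c$ over a family of feasible sets. This objective can be negative, so guarantees are stated in two parts. A feasible set $S$ is *$(\alpha,1)$-approximate* if

$$f(S)-c(S)\ge\alpha f(S^*)-c(S^*),$$

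where $S^*$ is optimal. Under *$\varepsilon$-multiplicative noise*, with $0\le\varepsilon<1$, an algorithm has no access to $f$ and instead queries a function $F$ satisfying

$$(1-\varepsilon)f(A)\le F(A)\le(1+\varepsilon)f(A)\qquad\text{for all }A\subseteq G.$$

Nothing else is assumed about $F$. Gong et al. (2023) analyzed three greedy algorithms in this model, each of which multiplies the costs by a parameter $x$.

**Our contribution** We give a short, self-contained proof of the three theorems of Gong et al. The idea is to bound the excess cost $c(S)-c(O)$ of the output $S$ over an arbitrary feasible set $O$. We offer the algorithm the elements of $O$, at most one per round, and record that its own choice was at least as good as the offer. Adding these comparisons deals with the cost and the noise at once (Lemma 1). The three problems then differ in the order of the offers: a random order for a cardinality constraint, an order built by augmentation for a matroid, and the arrival order online.

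The proof covers the original values of $x$. It also covers smaller values, which give better ratios when $\varepsilon>0$.

| Problem | $\alpha$ in Gong et al. (2023) | $\alpha$ at the smallest $x$ covered here |
|---|---|---|
| Cardinality $k$ | $\dfrac{(1-\varepsilon)(1-e^{-1})}{1+\varepsilon+2\varepsilon k}$ | $\dfrac{(1-\varepsilon)(1-e^{-1})}{1-\varepsilon+2\varepsilon k}$ |
| Matroid of rank $r$ | $\dfrac{1-\varepsilon}{2+2\varepsilon+4\varepsilon r}$ | $\dfrac{1-\varepsilon}{2-2\varepsilon+2\varepsilon r}$ |
| Online | $\dfrac{(1-\varepsilon-2\varepsilon n)(1-\varepsilon)}{2+2\varepsilon+4\varepsilon n}$ | $\dfrac{1-\varepsilon}{2-2\varepsilon+2\varepsilon n}$ |

## 2 Related work

We begin with the noise-free analyses, indicating what we borrow from each and what we avoid.

**The cardinality constraint** Sviridenko et al. (2017) obtained the ratio $(1-e^{-1},1)$, up to an arbitrarily small error. Feldman (2021) introduced a time-dependent weight on $f$, and Harshaw et al. (2019) turned this idea into the discrete distorted greedy algorithm. Their proof is the closest to ours and the simplest earlier one we know. It introduces a potential $\Phi$ and a truncated gain $\Psi$, relates them separately for accepting and rejecting rounds, bounds $\Psi$ from below, and sums a geometric series. Gong et al. (2023) carry the noise through these steps, and Deng et al. (2024) use a parametrized form of the same potential argument.

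We keep the averaging inequality of Nemhauser et al. (1978) and the cancellation for which the weights were designed: the sum that telescopes in Theorem 1 contains the $f$-part of $\Phi$. We do not need $\Psi$, the two lemmas about it, or the series.

**The matroid constraint** Nikolakaki et al. (2021) introduced cost scaling and showed that greedy on $f-2c$ is $(\frac12,1)$-approximate. Their proof, like that of Gong et al., splits the optimum into two parts and applies the exchange theorem of Brualdi (1969). We use neither step. After Lemma 1, only the classical factor-two estimate of Fisher et al. (1978) is left. The backward ordering in Lemma 2 is a standard device; see, for example, the analysis of greedy in Calinescu et al. (2011).

**No constraints** The online rule with scaled costs and its $(\frac12,1)$ guarantee are also due to Nikolakaki et al. (2021). In our treatment this case uses the same computation as the matroid case.

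Under noise and without costs, greedy was analyzed by Horel and Singer (2016) and by Gölz and Procaccia (2019). Charging an error of order $\varepsilon f(S)$ to each round comes from this line of work and is also used by Gong et al. For $c=0$, our Theorem 2 recovers the single-matroid factor $2+\frac{2\varepsilon r}{1-\varepsilon}$ of Horel and Singer, as stated by Gölz and Procaccia.

## 3 The bicriteria guarantee with the cardinality constraint under noise

The first problem is

$$\max\{f(S)-c(S):\ S\subseteq G,\ |S|\le k\},$$

where $k\ge1$. Algorithm 1 is the algorithm of Gong et al., written in terms of the set chosen in each round. Maximizing the score in step 2 is the same as adding an element of largest marginal score when that score is positive.

> **Algorithm 1** Distorted greedy under noise
>
> **Input:** $G$, $F$, $c$, $k$ and $x>0$
>
> 1. Set $S_0=\emptyset$ and $w_i=(1-\frac1k)^{k-i}$ for $0\le i\le k$, with $0^0=1$.
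> 2. For $i=1,\dots,k$, let $S_i$ maximize $w_iF(T)-xc(T)$ over $T=S_{i-1}$ and all $T=S_{i-1}\cup\{u\}$, $u\in G$. Keep $S_{i-1}$ if it is a maximizer.
> 3. Return $S=S_k$.

A *schedule* of length $m$ for a set $O$ is a sequence $O_1,\dots,O_m$ consisting of the singletons of $O$ and $m-|O|$ empty sets, in any order. Submodularity will be used only through the familiar inequality

$$\sum_{j=1}^m f_{A_j}(O_j)\ \ge\ f(O)-f(A)\qquad\text{whenever }A_1,\dots,A_m\subseteq A. \tag{1}$$

To see it, add $O_1,\dots,O_m$ to $A$ in turn. The $j$th addition gains at most $f_{A_j}(O_j)$, and the final value is $f(A\cup O)\ge f(O)$.

The following lemma serves all three problems.

**Lemma 1** *Let $\emptyset=S_0\subseteq\dots\subseteq S_m=S$, let $O_1,\dots,O_m$ be a schedule for $O$, and put $T_i=S_{i-1}\cup O_i$. Suppose that $x>0$, $w_i\in[0,1]$ and*

$$w_iF(S_i)-xc(S_i)\ \ge\ w_iF(T_i)-xc(T_i)\qquad(1\le i\le m). \tag{2}$$

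*Then*

$$x\big(c(S)-c(O)\big)\ \le\ (1-\varepsilon)\sum_{i=1}^m w_i\big(f(S_i)-f(T_i)\big)+2\varepsilon m f(S). \tag{3}$$

*Proof* Use $c(T_i)\le c(S_{i-1})+c(O_i)$, then (2), and then the noise bounds together with $w_if(S_i)\le f(S)$:

$$\begin{aligned}
x\big(c(S_i)-c(S_{i-1})-c(O_i)\big)&\le x\big(c(S_i)-c(T_i)\big)\\
&\le w_i\big(F(S_i)-F(T_i)\big)\\
&\le(1-\varepsilon)\,w_i\big(f(S_i)-f(T_i)\big)+2\varepsilon f(S).
\end{aligned}$$

Sum over $i$. □

**Theorem 1** *If $x\ge1-\varepsilon+2\varepsilon k$, then Algorithm 1 returns a set $S$ with $|S|\le k$ such that, for every $O$ with $|O|\le k$,*

$$f(S)-c(S)\ \ge\ \frac{1-\varepsilon}{x}\,(1-e^{-1})f(O)-c(O).$$

*Proof* Each round adds at most one element, so $|S|\le k$. Every schedule of length $k$ for $O$ satisfies (2), because $T_i$ is a candidate in round $i$. Choose the schedule uniformly at random; the sets $S_i$ do not depend on it. By (1),

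$$\mathbb E f(T_i)=f(S_{i-1})+\frac1k\sum_{o\in O}f_{S_{i-1}}(o)\ \ge\ \Big(1-\frac1k\Big)f(S_{i-1})+\frac1k f(O).$$

Since $(1-\frac1k)w_i=w_{i-1}$, it follows that

$$w_i\big(f(S_i)-\mathbb Ef(T_i)\big)\ \le\ w_if(S_i)-w_{i-1}f(S_{i-1})-(w_i-w_{i-1})f(O).$$

The right-hand sides add up to $f(S)-(1-w_0)f(O)$. Taking expectations in (3) therefore gives

$$x\big(c(S)-c(O)\big)\ \le\ (1-\varepsilon+2\varepsilon k)f(S)-(1-\varepsilon)(1-w_0)f(O).$$

The coefficient of $f(S)$ is at most $x$, and $w_0\le e^{-1}$. Divide by $x$. □

Taking $x=1+\varepsilon+2\varepsilon k$ and $O=S^*$ gives exactly Theorem 1 of Gong et al. (2023).

## 4 The bicriteria guarantee with the matroid constraint under noise

The second problem is

$$\max\{f(S)-c(S):\ S\in\mathscr F\},$$

where $(G,\mathscr F)$ is a matroid of rank $r$.

**Definition 1** A pair $(G,\mathscr F)$ is a *matroid* if $\mathscr F\subseteq2^G$ is nonempty, is closed under taking subsets, and has the *augmentation property*: whenever $I,J\in\mathscr F$ and $|I|<|J|$, some $u\in J\setminus I$ satisfies $I\cup\{u\}\in\mathscr F$. Its *rank* is the largest size of a member of $\mathscr F$.

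> **Algorithm 2** Cost-scaled greedy under noise
>
> **Input:** $(G,\mathscr F)$, $F$, $c$ and $x>0$
>
> 1. Set $S_0=\emptyset$.
> 2. For $i=1,\dots,r$, let $S_i$ maximize $F(T)-xc(T)$ over $T=S_{i-1}$ and all $T=S_{i-1}\cup\{u\}\in\mathscr F$. Keep $S_{i-1}$ if it is a maximizer.
> 3. Return $S=S_r$.

Gong et al. stop at the first round that adds nothing. All later rounds would also add nothing, so the output is the same. We read their deletion step in its intended sense, namely that only feasible extensions of the current set are candidates.

Here we need a schedule in which every offer is feasible.

**Lemma 2** *For any run of Algorithm 2, every $O\in\mathscr F$ has a schedule of length $r$ with $S_{i-1}\cup O_i\in\mathscr F$ for all $i$.*

*Proof* Put $O_i=\emptyset$ for $i>|O|$. Then treat $i=|O|,\dots,1$ in decreasing order. The $i$ elements of $O$ not yet scheduled form a member of $\mathscr F$, and $|S_{i-1}|<i$. By augmentation, one of these elements $o$ has $S_{i-1}\cup\{o\}\in\mathscr F$. Put $O_i=\{o\}$. □

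**Theorem 2** *If $x\ge2-2\varepsilon+2\varepsilon r$, then Algorithm 2 returns $S\in\mathscr F$ such that, for every $O\in\mathscr F$,*

$$f(S)-c(S)\ \ge\ \frac{1-\varepsilon}{x}f(O)-c(O).$$

*Proof* The output is feasible by construction. The schedule of Lemma 2 satisfies (2) with $m=r$ and all $w_i=1$. By (1) with $A=S$,

$$\sum_{i=1}^m\big(f(S_i)-f(T_i)\big)=f(S)-\sum_{i=1}^m f_{S_{i-1}}(O_i)\ \le\ 2f(S)-f(O).$$

Hence (3) yields

$$x\big(c(S)-c(O)\big)\ \le\ (2-2\varepsilon+2\varepsilon m)f(S)-(1-\varepsilon)f(O). \tag{4}$$

The coefficient of $f(S)$ is at most $x$. Divide by $x$. □

Taking $x=2+2\varepsilon+4\varepsilon r$ and $O=S^*$ gives exactly Theorem 2 of Gong et al. (2023).

## 5 The bicriteria guarantee for the online unconstrained problem under noise

The third problem is

$$\max\{f(S)-c(S):\ S\subseteq G\},$$

where the elements arrive in an arbitrary order $u_1,\dots,u_n$ and each must be accepted or rejected for good on arrival.

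> **Algorithm 3** Online cost-scaled greedy under noise
>
> **Input:** the stream $u_1,\dots,u_n$, $F$, $c$ and $x>0$
>
> 1. Set $S_0=\emptyset$.
> 2. When $u_i$ arrives, let $S_i$ be whichever of $S_{i-1}$ and $S_{i-1}\cup\{u_i\}$ has the larger value of $F-xc$. Keep $S_{i-1}$ in case of a tie.
> 3. Return $S=S_n$.

**Theorem 3** *If $x\ge2-2\varepsilon+2\varepsilon n$, then Algorithm 3 returns $S$ such that, for every $O\subseteq G$,*

$$f(S)-c(S)\ \ge\ \frac{1-\varepsilon}{x}f(O)-c(O).$$

*Proof* The schedule $O_i=O\cap\{u_i\}$ satisfies (2) with $m=n$ and all $w_i=1$. This is all that the derivation of (4) required, so (4) holds with $m=n$. Divide by $x$ as before. □

Gong et al. take $x=2\big(1+\frac{2\varepsilon n}{1+\varepsilon}\big)$. This is at least $2+2\varepsilon n$, so Theorem 3 applies and gives the ratio

$$\frac{1-\varepsilon}{x}=\frac{(1+\varepsilon)(1-\varepsilon)}{2+2\varepsilon+4\varepsilon n}\ \ge\ \frac{(1-\varepsilon-2\varepsilon n)(1-\varepsilon)}{2+2\varepsilon+4\varepsilon n}.$$

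Their Theorem 3 follows.

**Remark** This proof also bypasses a gap in the original one. The proof of Lemma 7 in Gong et al. asserts that rejected elements have non-positive marginal score with respect to the *final* set. That can fail when $\varepsilon>0$, because $F$ need not be submodular. Take $G=\{u_1,u_2\}$, $f(A)=|A|$, $c(u_1)=1/x$ and $c(u_2)=0$, and let $F=f$ except that $F(G)=2+2\varepsilon$. Then $S^*=G$ and $S=\{u_2\}$, but $F_S(u_1)-xc(u_1)=2\varepsilon>0$. Condition (2) uses each rejection only in the round in which it is made.

## 6 Conclusions

The three guarantees of Gong et al. (2023) follow from one bound on excess cost, applied to three schedules of the competing set. Costs and noise are estimated only in Lemma 1, which does not use submodularity. The remaining estimates are the classical ones for monotone submodular greedy. The proof covers the original parameter values as well as smaller ones with better ratios. For either choice, the guarantees tend to $(1-e^{-1},1)$, $(\frac12,1)$ and $(\frac12,1)$ as $\varepsilon\to0$. Setting $\varepsilon=0$ gives equally short proofs of the corresponding results of Harshaw et al. (2019), for submodular $f$, and of Nikolakaki et al. (2021).
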